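\documentclass[letterpaper]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hT}{\widehat{\Theta}_N}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Non-Linear Wavelet Regression for Operator Fractional Brownian Motion: A Short Proof of Consistency and Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operator fractional Brownian motion (OfBm) is the basic Gaussian model for multivariate scale invariance. Frecon, Didier, Pustelnik and Abry estimate its parameters by a non-linear regression on the log-wavelet spectrum, and show that the estimator is consistent and asymptotically normal. Their argument imports a central limit theorem whose proof analyzes the covariance of wavelet coefficients across all components and scales. This note gives a short proof of the whole result, central limit theorem included, from the definition of OfBm. The only decay estimate concerns one component at one scale, and the objective function is never differentiated. Time reversibility, properness and regularity of the wavelet turn out to be unnecessary, and one derivative at the true parameter replaces three continuous derivatives.
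\end{abstract}

\section{Introduction}

\noindent{\bf Operator self-similarity.} The components of a multivariate signal may each mix several power laws. OfBm accounts for this by replacing the Hurst exponent of fractional Brownian motion with a matrix \cite{DP}. Its log-wavelet spectrum is then no longer linear in the octave. Frecon, Didier, Pustelnik and Abry \cite{FDPA} therefore fit it by non-linear least squares. Their main theoretical result is that, in any dimension, this estimator is consistent and asymptotically normal \cite[Theorems 5.2 and 5.4]{FDPA}.

\medskip
\noindent{\bf Existing proofs.} The argument in \cite{FDPA} has two layers. The first is a central limit theorem for the empirical wavelet spectrum, for which the reader is sent to Abry and Didier \cite[Theorem 3.1]{AD}. It rests on a decay estimate for the full covariance matrix between coefficients at any two octaves \cite[Proposition 3.2]{AD}. That estimate is obtained by a series expansion of the closed-form covariance of a time reversible OfBm, and involves the Jordan structure of the Hurst matrix. The second layer consists of a subsequence argument for consistency and a third-derivative expansion of the objective function for normality.

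The theory of minimum distance estimators \cite{NM,PP} shortens the second layer, but leaves the first untouched. Related work on the first layer also analyzes the dependence between scales or components explicitly, either in the time domain \cite{CAA} or through cross-spectral densities \cite{Ga,MRT07,MRT08}.

\medskip
\noindent{\bf Aim, contributions and outline.} The aim of this note is to prove the result without any such analysis. There are three steps.

First, one component of an OfBm is a scalar process with stationary increments, so its covariance is determined by its variance function. Differentiating the scaling relation bounds the fourth derivative of that function. This gives a uniform bound on the operator norm of all wavelet covariance matrices (Lemma~\ref{l:bound}).

Second, this bound is the only estimate that the central limit theorem needs. It makes the eigenvalues of the relevant quadratic forms small. It also makes all cross-covariances square summable, because they form rows of a bounded matrix, and this gives the limiting covariance.

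Third, the estimator is compared with two competitors. The true parameter gives consistency and the rate, and the linear least squares fit gives the limit law.

Several ingredients are borrowed. Decorrelation by vanishing moments goes back to \cite{Fl,TK}. Diagonalizing a Gaussian quadratic form is classical. The closest use of it is by Moulines, Roueff and Taqqu \cite[proof of Theorem 5 and Lemma 12]{MRT08}, who also bound a covariance norm by the sum of the within-scale norms. The third step is the projection argument of Pakes and Pollard \cite{PP}, and the use of a single derivative at the true value goes back to Birch \cite{Bi}. The contribution here is the reduction of the OfBm problem to one scalar estimate, read off the scaling relation, and the use of the norm bound in place of all cross-covariance estimates. No result of these papers is assumed. The probabilistic tools taken for granted are the Gaussian fourth moment formula, L\'evy's continuity theorem, the delta method and Slutsky's lemma.

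Section~\ref{s:ofbm} describes the process and its wavelet coefficients, and Section~\ref{s:reg} the estimator. The results are stated in Section~\ref{s:asym} and proved in Appendices~\ref{a:bound} to~\ref{a:normal}. Appendix~\ref{a:biv}, which is not part of the proof, examines the hypotheses in the bivariate model.

\section{OfBm and its wavelet analysis}\label{s:ofbm}

\subsection{Definition and first properties}

Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, and $^*$ denotes transposition. Let $B=\{B(t)\}_{t\in\R}$ be an $\R^P$-valued Gaussian process with stationary increments such that
\begin{equation}\label{e:oss}
\{B(ct)\}_{t\in\R}\stackrel{fdd}{=}\{c^HB(t)\}_{t\in\R},\qquad c>0,
\end{equation}
where $c^H=\exp(H\log c)$. The real matrix $H$ need not be diagonalizable. The only assumption on it is:

\medskip
\noindent(OFBM) every eigenvalue $h$ of $H$ satisfies $0<\Re(h)<1$.

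\medskip
\noindent The eigenvalues of $-H$ and of $H-\mathrm{Id}$ then have negative real parts, so
\begin{equation}\label{e:growth}
t^H\to0\quad(t\downarrow0),\qquad t^{-1}t^H\to0\quad(t\to\infty).
\end{equation}
By the first limit, $B(0)=0$ and $B$ is mean square continuous. By the second, $\E B(1)=n^{-1}\E B(n)=n^{-1}n^H\E B(1)\to0$, so $B$ is centered.

\subsection{Wavelet coefficients}

Let $\psi\in L^1(\R)$ be real valued, and assume:

\medskip
\noindent(W) $\psi$ has compact support and $\int\psi(t)\,dt=\int t\psi(t)\,dt=0$.

\medskip
\noindent The wavelet coefficients are the mean square integrals
\[
D(j,k)=\int2^{-j/2}\psi(2^{-j}t-k)B(t)\,dt=2^{j/2}\int\psi(t)B(2^j(t+k))\,dt .
\]
Their components $D_a(j,k)$, $1\le a\le P$, are centered and jointly Gaussian. Since $\int\psi=0$, replacing $B$ by $B(\cdot+2^jk)-B(2^jk)$, which has the same law, shows that
\begin{equation}\label{e:shift}
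\big(D(j,k),D(j',k')\big)\stackrel{d}{=}\big(D(j,0),D(j',k'-2^{j-j'}k)\big),\qquad j\ge j'.
\end{equation}

\subsection{Empirical wavelet spectrum}

Fix octaves $j_1\le j_2$. The letter $\alpha$ ranges over the triples $(j,a,b)$ with $j_1\le j\le j_2$ and $1\le a\le b\le P$. For a sample size $N$, the entries of the empirical wavelet spectrum are
\[
S_\alpha=\frac1{K_j}\sum_{k=1}^{K_j}D_a(j,k)D_b(j,k),\qquad K_j=\lfloor N/2^j\rfloor .
\]
By \eqref{e:shift}, $\E S_\alpha=\E D_a(j,0)D_b(j,0)$ does not depend on $N$.

\section{Estimation by non-linear regression}\label{s:reg}

Consider a model indexed by $\Theta\in\Xi\subset\R^d$, with wavelet spectrum $E_\alpha(\Theta)$. The true value $\Theta_0$ satisfies $E_\alpha(\Theta_0)=\E S_\alpha$. The objective function of \cite{FDPA} is
\[
C_N(\Theta)=\|y_N-g(\Theta)\|^2,\qquad y_N=\big(\log_2|S_\alpha|\big)_\alpha,\quad g(\Theta)=\big(\log_2|E_\alpha(\Theta)|\big)_\alpha ,
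\]
with the value $+\infty$ if one of the logarithms is undefined. From now on, $\hT$ is any sequence of $\Xi$-valued random vectors such that
\begin{equation}\label{e:min}
C_N(\hT)\le\inf_{\Theta\in\Xi}C_N(\Theta)+\oP(1/N).
\end{equation}
This includes every sequence of exact minimizers, unique or not.

\section{Asymptotic theory in arbitrary dimension}\label{s:asym}

Assumptions (OFBM) and (W) are in force in all statements.

\subsection{Asymptotic normality of the wavelet spectrum}

\begin{lemma}\label{l:bound}
There is $M<\infty$ such that the covariance matrix of every finite subfamily of $\{D_a(j,k):1\le a\le P,\ j_1\le j\le j_2,\ k\in\Z\}$ has operator norm at most $M$.
\end{lemma}

The next theorem uses only this bound, Gaussianity and \eqref{e:shift}.

\begin{theorem}\label{t:clt}
Let $\mathbf Z_N=\big(\sqrt{K_j}\,(S_\alpha-\E S_\alpha)\big)_\alpha$. As $N\to\infty$, the covariance matrix of $\mathbf Z_N$ converges to a matrix $F$, given by \eqref{e:F} below, and
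\[
\mathbf Z_N\stackrel{d}{\to}\mathbf Z=(Z_\alpha)_\alpha\sim\mathcal N(0,F).
\]
\end{theorem}

Thus $F$ is the limiting covariance of \cite[Proposition 3.3]{AD}, written in the normalization of the coefficients used in \cite{FDPA}.

\subsection{Consistency of $\hT$}

Two conditions on the model are needed.

\medskip
\noindent(A1) $\Theta_0\in\operatorname{int}\Xi$, and $E_\alpha(\Theta_0)\ne0$ for all $\alpha$.

\smallskip
\noindent(A2) $\Xi$ is compact, each $|E_\alpha|$ is continuous on $\Xi$, and for every $\Theta\in\Xi\setminus\{\Theta_0\}$ there is an $\alpha$ with $|E_\alpha(\Theta)|\ne|E_\alpha(\Theta_0)|$.

\begin{theorem}\label{t:cons}
Under (A1) and (A2), $\hT\to\Theta_0$ in probability.
\end{theorem}

\subsection{Asymptotic normality of $\hT$}

The limit law requires a local condition.

\medskip
\noindent(A3) Each $E_\alpha$ is differentiable at $\Theta_0$, and $\sum_\alpha\Lambda_\alpha\Lambda_\alpha^*$ is invertible, where $\Lambda_\alpha\in\R^d$ is the gradient of $\log_2|E_\alpha|$ at $\Theta_0$.

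\begin{theorem}\label{t:normal}
Assume (A1) and (A3), and let $\hT$ be consistent, as it is under (A2). Then
\begin{equation}\label{e:limit}
\sqrt N(\hT-\Theta_0)\stackrel{d}{\to}\mathbf W=\Big(\sum_\alpha\Lambda_\alpha\Lambda_\alpha^*\Big)^{-1}\sum_{\alpha=(j,a,b)}\frac{2^{j/2}}{\log2}\,\frac{Z_\alpha}{E_\alpha(\Theta_0)}\,\Lambda_\alpha .
\end{equation}
\end{theorem}

Slutsky's lemma carries this over to a numerical solution, such as the Branch \& Bound output of \cite{FDPA}.

\begin{corollary}\label{c:bb}
In the setting of Theorem~\ref{t:normal}, suppose that $\|\hT^{BB}-\hT\|=\oP(N^{-1/2})$. Then $\sqrt N(\hT^{BB}-\Theta_0)\stackrel{d}{\to}\mathbf W$.
\end{corollary}

\begin{remark}
These statements contain Theorems 5.1, 5.2, 5.4 and Corollary 5.5 of \cite{FDPA}. In the labels of that paper, (OFBM1) is (OFBM), and (W1--2) give (W). Conditions i) and iii) give (A1), and iv) and v) give (A3). Conditions i) and ii) give (A2), together with the continuity on $\Xi$ that is used there to define the estimator \cite[Section 5.2]{FDPA}. Properness (OFBM2), time reversibility (OFBM3) and the wavelet condition (W3) are not needed.
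\end{remark}

\begin{remark}\label{r:biv}
Condition ii) of \cite{FDPA} asks that a single octave identify $\Theta$, whereas (A2) uses all octaves together. The difference matters for the seven-parameter bivariate model. There the former condition cannot hold, while three octaves suffice for (A3) and, locally, for (A2). Appendix~\ref{a:biv} gives the precise statement.
\end{remark}

\section{Conclusion}

At a fixed set of octaves, the asymptotic theory of non-linear wavelet regression for OfBm follows from one bound on the covariance of the wavelet coefficients. That bound can be checked one component and one scale at a time. For this reason the proof needs no integral representation of the process, no formula for its cross-covariances and no case distinction on the Hurst matrix, and it covers processes that are not time reversible.

\appendix

\section{Proof of Lemma \ref{l:bound}}\label{a:bound}

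Fix $j$ and $a$, and put $X(t)=2^{j/2}B_a(2^jt)$ and $v(t)=\E X(t)^2$. The scalar process $X$ has stationary increments and $X(0)=0$, so $2\E X(s)X(t)=v(s)+v(t)-v(s-t)$. As $\int\psi=0$, the autocovariance of the stationary sequence $D_a(j,\cdot)$ is
\begin{equation}\label{e:r}
r(k)=-\frac12\iint\psi(s)\psi(t)\,v(k+s-t)\,ds\,dt .
\end{equation}
The function $v$ is a diagonal entry of $V(t)=2^j\,\E B(2^jt)B(2^jt)^*$. By \eqref{e:oss}, $V(ts)=t^HV(s)t^{H^*}$ for $s,t>0$, and in particular $V$ is smooth on $(0,\infty)$. Differentiate this identity four times in $s$ at $s=1$ and use \eqref{e:growth}:
\[
V^{(4)}(t)=t^{-4}\,t^HV^{(4)}(1)\,t^{H^*}=O(t^{-2}),\qquad t\to\infty .
\]
By Taylor's formula at $k\to\infty$, $v(k+s-t)$ is therefore a polynomial of degree at most $3$ in $s-t$ plus $O(k^{-2})$, uniformly for $s,t\in\operatorname{supp}\psi$. The polynomial contributes nothing to \eqref{e:r}, by (W), because each of its monomials has degree at most $1$ in $s$ or in $t$. Hence $r(-k)=r(k)=O(k^{-2})$, and $M_{j,a}=\sum_k|r(k)|$ is finite. For finitely supported real weights,
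\[
\E\Big(\sum_kc_kD_a(j,k)\Big)^2\le\sum_{k,l}|r(k-l)|\,\frac{c_k^2+c_l^2}{2}=M_{j,a}\sum_kc_k^2 .
\]
There are finitely many pairs $(j,a)$. The triangle inequality in $L^2$ and the Cauchy--Schwarz inequality give
\[
\E\Big(\sum_{j,a,k}c_{j,a,k}D_a(j,k)\Big)^2\le\Big(\sum_{j,a}M_{j,a}\Big)\sum_{j,a,k}c_{j,a,k}^2 ,
\]
which is the claim with $M=\sum_{j,a}M_{j,a}$. \hfill$\Box$

\section{Proof of Theorem \ref{t:clt}}\label{a:clt}

\noindent{\bf Covariance.} Let $\alpha=(j,a,b)$ and $\alpha'=(j',a',b')$ with $j\ge j'$, and put $R(z)=\E D(j,0)D(j',z)^*$. For fixed $p,q$, finitely many terms of the sequence $(R_{pq}(z))_{z\in\Z}$ lie in one row of a matrix covered by Lemma~\ref{l:bound}. Hence $\sum_zR_{pq}(z)^2\le M^2$, and
\[
\phi=R_{aa'}R_{bb'}+R_{ab'}R_{ba'}
\]
is absolutely summable. By \eqref{e:shift} and the Gaussian fourth moment formula,
\[
\Cov\big(D_a(j,k)D_b(j,k),\,D_{a'}(j',k')D_{b'}(j',k')\big)=\phi(k'-2^{j-j'}k).
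\]
Let $n_N(z)$ count the pairs $1\le k\le K_j$, $1\le k'\le K_{j'}$ with $k'-2^{j-j'}k=z$. Each $k$ occurs in at most one such pair, and it does occur if $|z|<k\le K_j-|z|$. Thus $K_j-2|z|\le n_N(z)\le K_j$, and by dominated convergence
\begin{equation}\label{e:F}
\Cov(Z_{N,\alpha},Z_{N,\alpha'})=\sum_{z\in\Z}\frac{n_N(z)}{\sqrt{K_jK_{j'}}}\,\phi(z)\ \longrightarrow\ 2^{-(j-j')/2}\sum_{z\in\Z}\phi(z)=:F_{\alpha\alpha'} .
\end{equation}

\noindent{\bf Normality.} Fix a real vector $u=(u_\alpha)$. Let $G$ list the $n=O(N)$ scalar coefficients that enter $\mathbf Z_N$, and let $\Gamma$ be its covariance matrix. Then $u^*\mathbf Z_N=G^*AG-\E G^*AG$, where $A$ is symmetric and block diagonal, with one $P\times P$ block for each $(j,k)$. The entries of $A$ are $O(N^{-1/2})$, and hence so is $\|A\|$. Write $G\stackrel{d}{=}\Gamma^{1/2}\xi$ with $\xi$ standard normal, and diagonalize $\Gamma^{1/2}A\Gamma^{1/2}$ in an orthonormal basis. By Lemma~\ref{l:bound},
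\[
u^*\mathbf Z_N\stackrel{d}{=}\sum_{l=1}^n\lambda_l(\xi_l^2-1),\qquad\max_l|\lambda_l|\le M\|A\|=O(N^{-1/2}).
\]
Now $\E e^{i\lambda(\xi_1^2-1)}=e^{-i\lambda}(1-2i\lambda)^{-1/2}=\exp(-\lambda^2+O(|\lambda|^3))$ as $\lambda\to0$. Also $2\sum_l\lambda_l^2=\Var(u^*\mathbf Z_N)$ and $\sum_l|\lambda_l|^3=O(N^{-1/2})$. Therefore
\[
\E e^{iu^*\mathbf Z_N}=\exp\big(-\tfrac12\Var(u^*\mathbf Z_N)+O(N^{-1/2})\big)\longrightarrow e^{-u^*Fu/2},
\]
and L\'evy's continuity theorem concludes the proof. \hfill$\Box$

\section{Proof of Theorem \ref{t:cons}}\label{a:cons}

Put $\varepsilon_N=y_N-g(\Theta_0)$. By Theorem~\ref{t:clt} and (A1), this vector is defined with probability tending to one. The delta method and $N/K_j\to2^j$ give
\begin{equation}\label{e:eps}
\sqrt N\,\varepsilon_N\stackrel{d}{\to}\zeta,\qquad\zeta_\alpha=\frac{2^{j/2}}{\log2}\,\frac{Z_\alpha}{E_\alpha(\Theta_0)} .
\end{equation}
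Compare $\hT$ with $\Theta_0$. By \eqref{e:min}, $C_N(\hT)\le\|\varepsilon_N\|^2+\oP(1/N)$, so
\begin{equation}\label{e:rate}
\|g(\hT)-g(\Theta_0)\|\le C_N(\hT)^{1/2}+\|\varepsilon_N\|=\OP(N^{-1/2}).
\end{equation}
Up to this point (A2) has not been used.

Let $\Delta(\Theta)=\sum_\alpha\big||E_\alpha(\Theta)|-|E_\alpha(\Theta_0)|\big|$. Exponentiating in \eqref{e:rate} shows that $\Delta(\hT)\to0$ in probability. Fix $\delta>0$. By (A2), $\Delta$ is continuous and positive on the compact set $\{\Theta\in\Xi:\|\Theta-\Theta_0\|\ge\delta\}$, hence bounded away from zero there. The probability that $\hT$ lies in this set thus tends to zero. \hfill$\Box$

\section{Proof of Theorem \ref{t:normal}}\label{a:normal}

Let $J$ be the matrix with rows $\Lambda_\alpha^*$. By (A1) and (A3), there is $c>0$ with $\|Jx\|\ge c\|x\|$ for all $x$, and
\begin{equation}\label{e:lin}
g(\Theta_0+x)-g(\Theta_0)=Jx+o(\|x\|),\qquad x\to0 .
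\end{equation}
For small $x$, the left side thus has norm at least $c\|x\|/2$. Consistency and \eqref{e:rate} then give $x_N:=\hT-\Theta_0=\OP(N^{-1/2})$.

Compare $\hT$ with $\Theta_0+\ell_N$, where $\ell_N=(J^*J)^{-1}J^*\varepsilon_N$ is the linear least squares fit. By \eqref{e:eps}, $\ell_N=\OP(N^{-1/2})$, so this point lies in $\Xi$ with probability tending to one. For both $x=x_N$ and $x=\ell_N$, \eqref{e:lin} yields
\[
C_N(\Theta_0+x)=\|\varepsilon_N-Jx+\oP(N^{-1/2})\|^2=\|\varepsilon_N-Jx\|^2+\oP(1/N).
\]
The residual $\varepsilon_N-J\ell_N$ is orthogonal to the range of $J$. By Pythagoras' theorem and \eqref{e:min},
\begin{align*}
\|J(x_N-\ell_N)\|^2&=\|\varepsilon_N-Jx_N\|^2-\|\varepsilon_N-J\ell_N\|^2\\
&=C_N(\hT)-C_N(\Theta_0+\ell_N)+\oP(1/N)\ \le\ \oP(1/N).
\end{align*}
Hence $\sqrt N\,x_N=\sqrt N\,\ell_N+\oP(1)$. By \eqref{e:eps} and Slutsky's lemma, this converges in law to $(J^*J)^{-1}J^*\zeta$, which is the vector $\mathbf W$ in \eqref{e:limit}. \hfill$\Box$

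\section{Discussion of Remark \ref{r:biv}}\label{a:biv}

The bivariate model of \cite[Sections 2 and 3]{FDPA} has parameter $\Theta=(h_1,h_2,\rho,\sigma_1,\sigma_2,\beta,\gamma)$. Its spectrum at octave $j$ is the matrix $E_j=WT^j\Omega T^jW^*$, where $T=\diag(\tau_1,\tau_2)$, $\tau_i=2^{h_i+1/2}$, and
\[
W=\begin{pmatrix}\frac1{\sqrt{1+\gamma^2}}&\frac\beta{\sqrt{1+\beta^2}}\\[4pt]\frac{-\gamma}{\sqrt{1+\gamma^2}}&\frac1{\sqrt{1+\beta^2}}\end{pmatrix},\qquad
\Omega=\begin{pmatrix}\sigma_1^2\eta_{h_1}&\rho\sigma_1\sigma_2\eta_{\frac{h_1+h_2}2}\\ \rho\sigma_1\sigma_2\eta_{\frac{h_1+h_2}2}&\sigma_2^2\eta_{h_2}\end{pmatrix}.
\]
Here $\eta_h=-\frac12\iint\psi(s)\psi(t)|s-t|^{2h}\,ds\,dt$, the wavelet variance of a standard fractional Brownian motion, is positive and smooth for $0<h<1$. One octave provides three numbers. By invariance of domain, no continuous map from a non-empty open subset of $\R^7$ to $\R^3$ is injective, so one octave cannot identify $\Theta$.

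Now assume (A1) and $j_2\ge j_1+2$. Suppose that, at $\Theta_0$, $0<h_1<h_2<1$, $\sigma_1,\sigma_2>0$ and $E_{j_1}$ is invertible. Then (A3) holds, and so does (A2) when $\Xi$ is a small enough closed ball around $\Theta_0$. The proof adapts the joint diagonalization used for independent components in \cite{ADL}, by first removing the cross term.

The product $\tau_1\tau_2$ equals $(\det E_{j_1+1}/\det E_{j_1})^{1/2}$. The matrices
\[
Q_j=E_{j+1}-\tau_1\tau_2E_j=(\tau_1-\tau_2)\,W\diag\big(\tau_1^{2j+1}\Omega_{11},\,-\tau_2^{2j+1}\Omega_{22}\big)W^*
\]
are invertible, and $Q_{j_1+1}Q_{j_1}^{-1}=WT^2W^{-1}$. The eigenvalues of this last matrix give $h_1$ and $h_2$, and its eigenvectors give $\beta$ and $\gamma$. Then $E_{j_1}$ gives $\Omega$, and hence $\sigma_1,\sigma_2,\rho$. Since the eigenvalues are simple, all these operations are smooth on a neighborhood of the true triple $(E_{j_1},E_{j_1+1},E_{j_1+2})$. By (A1) the signs of the entries are constant near $\Theta_0$, so the triple is a smooth function of $g(\Theta)$ there. Thus $g$ has a smooth left inverse near $\Theta_0$. It follows that $g$ is locally injective and, by the chain rule, that its Jacobian $J$ has rank $7$. \hfill$\Box$

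\end{document}
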